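# The error bound for RTSMS: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi and Nakatsukasa state a bound on the expected error of RTSMS, their randomized algorithm for Tucker approximation. We show that the bound is false, already for tensors of order three and with the default sketch sizes, so it has no proof as stated. For those sketch sizes it becomes true, with the same constants, if each factor matrix is orthonormalized as soon as it is computed. The proof is a short induction and gives a stronger inequality. For the unmodified algorithm we prove a weaker bound with additional factors that depend on the ranks.

## 1. Introduction

A Tucker approximation replaces a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ by
$$
\hat{\mathcal A}=\mathcal C\times_1F_1\times_2F_2\cdots\times_dF_d,
$$
where the core $\mathcal C$ is small and the factor matrices $F_i$ are tall. One would like the error to be a moderate multiple of the best error attainable at a given multilinear rank.

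For the HOSVD [3], its sequentially truncated form [12], and their randomized versions [8], such guarantees rest on orthogonal projections. Algorithms that avoid a second pass over $\mathcal A$ typically use oblique projections, and these are harder to analyze. Examples include the streaming method of Sun, Guo, Luo, Tropp and Udell [10] and the multilinear Nyström method of Bucci and Robol [2]. Bucci and Hashemi [1] treat a sequential variant, with a deterministic bound in which norms of oblique projectors and pseudoinverses appear explicitly. Dong, Yu, Qi and Cai [4] combine sequential truncation with two-sided sketching and orthonormal factors.

RTSMS (Randomized Tucker with Single-Mode Sketching), due to Hashemi and Nakatsukasa [7], uses a sketch of the tensor as the new core and then fits the factor matrix by least squares. Their main theorem [7, Thm. 4.1] asserts that, with Gaussian sketches, the expected error exceeds the optimal one by a factor controlled by $d$ and the oversampling ratios. Throughout, [7] means the arXiv version of November 2023. We have not compared its statement with that of the later journal version.

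In this paper we show that **the theorem is false as stated**, and we give a short proof of a corrected version. In the counterexample, the output is worse than the zero tensor by an arbitrarily large factor. The cause is that an ill-conditioned factor matrix can magnify the errors of later steps.

The correction is one QR factorization per mode. Its analysis follows a single quantity, the distance from the current approximation to the best one. Each step multiplies the mean square of this distance by at most a constant, so there are no stepwise errors to add up. The Gaussian calculations involved are those of [6, 11], and we include their proofs.

Section 2 collects these calculations. Section 3 states the claim of [7] and disproves it. Section 4 proves the corrected theorem, and Section 5 gives a bound that holds without changing the algorithm.

## 2. Preliminaries

**Notation.** A *Gaussian* matrix or vector has independent standard normal entries. Identities between random matrices hold almost surely. A random matrix $N$ is *sign-symmetric* if $N$ and $-N$ have the same distribution.

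### 2.1. Unfoldings and modal products

We write $A_{(i)}$ for the mode-$i$ unfolding of $\mathcal A$, and define $\mathcal A\times_iX$ by $(\mathcal A\times_iX)_{(i)}=XA_{(i)}$. Products in different modes commute. Products in modes other than $i$ multiply $A_{(i)}$ on the right by the transpose of a Kronecker product of the matrices involved.

Fix $d\ge2$ and ranks $r_1,\dots,r_d$. Let $\mathcal A_{\rm opt}$ be a closest tensor to $\mathcal A$ whose mode-$i$ unfolding has rank at most $r_i$ for every $i$, and put
$$
\varepsilon=\|\mathcal A-\mathcal A_{\rm opt}\|_F\le\|\mathcal A\|_F .
$$

### 2.2. Gaussian matrices

Let $\Gamma=[h,\ \Gamma']$ be $p\times q$ Gaussian with $p\ge q$, and let $\xi$ be the distance from its first column $h$ to the range of $\Gamma'$. Then
$$
(\Gamma^T\Gamma)^{-1}e_1=\xi^{-2}\begin{bmatrix}1\\-\Gamma'^{\dagger}h\end{bmatrix},\qquad \xi^2\sim\chi^2_{p-q+1}. \tag{2.1}
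$$
The identity is checked by multiplying by $\Gamma^T\Gamma$. By rotation invariance, $v^T(\Gamma^T\Gamma)^{-1}v\sim1/\chi^2_{p-q+1}$ for every unit vector $v$. Taking the trace gives $\mathbb E\|\Gamma^\dagger\|_F^2=q/(p-q-1)$ when $p\ge q+2$.

The next lemma is the standard calculation for sketched least squares; see [11] and [5, Thm. 2.1].

**Lemma 2.1.** *Let $U\in\mathbb R^{n\times q}$ have orthonormal columns and let $\Gamma$ be $p\times n$ Gaussian, with $p\ge q+2$. Then*
$$
U(\Gamma U)^\dagger\Gamma=UU^T+N,
$$
*where $NU=0$, $N$ is sign-symmetric, and every fixed matrix $E$ satisfies*
$$
\mathbb E\|NE\|_F^2=\frac q{p-q-1}\,\|(I-UU^T)E\|_F^2 .
$$

*Proof.* Complete $U$ to an orthogonal matrix $[U,\ U_\perp]$. Then $N=U(\Gamma U)^\dagger(\Gamma U_\perp)U_\perp^T$, and $\Gamma U$ and $\Gamma U_\perp$ are independent Gaussian matrices. This gives the first two properties, and also $\mathbb E\|NE\|_F^2=\mathbb E\|(\Gamma U)^\dagger\|_F^2\,\|U_\perp^TE\|_F^2$. $\square$

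### 2.3. Generalized Nyström approximation

Let $M\in\mathbb R^{n\times z}$, and let $\Omega\in\mathbb R^{\hat r\times n}$ and $S\in\mathbb R^{s\times z}$ be independent Gaussian matrices with $s\ge\hat r+2$. The generalized Nyström approximation of $M$ [9, 11] is
$$
\hat M=F\,\Omega M,\qquad F=MS^T(\Omega MS^T)^\dagger. \tag{2.2}
$$
Write $\Omega M=LV^T$, where $L$ has full column rank and $V$ has at most $\hat r$ orthonormal columns. Then $\Pi=VV^T$ is the orthogonal projector onto the row space of $\Omega M$.

Since $V^TS^T$ has full row rank, $(LV^TS^T)^\dagger=(V^TS^T)^\dagger L^\dagger$, and so $\hat M^T=V(SV)^\dagger SM^T$. Apply Lemma 2.1 with $\Omega$ fixed. It shows that $\hat M-M\Pi$ is sign-symmetric and that, for every fixed $X$,
$$
\mathbb E_S\|\hat M-X\|_F^2\le\|M\Pi-X\|_F^2+\frac{\hat r}{s-\hat r-1}\|M\Pi-M\|_F^2. \tag{2.3}
$$
In particular, if $\operatorname{rank}M\le\hat r$, then $M\Pi=M$ and hence $\hat M=M$.

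## 3. The existing error bound for RTSMS

### 3.1. The algorithm and the claim

The bound in [7] and its proof treat the ranks as given numbers, so we take them as input, as in the fixed-rank variant of [7, §4.4]. We number the modes in the order in which they are processed. We always assume
$$
r_i+2\le\hat r_i\le n_i,\qquad s_i\ge\hat r_i+2 .
$$
The default sizes in [7] are $\hat r_i=\operatorname{round}(1.5r_i)=\lceil1.5r_i\rceil$, with $s_1=16\hat r_1$ and $s_i=12\hat r_i$ for $i>1$.

> **Algorithm 3.1.** RTSMS with Gaussian sketches [7].
> Inputs are $\mathcal A$ and the sizes $\hat r_i,s_i$. Set $\mathcal B_0=\mathcal A$. For $i=1,\dots,d$:
>
> 1. Let $M_i\in\mathbb R^{n_i\times z_i}$ be the mode-$i$ unfolding of $\mathcal B_{i-1}$.
> 2. Draw independent Gaussian $\Omega_i\in\mathbb R^{\hat r_i\times n_i}$ and $S_i\in\mathbb R^{s_i\times z_i}$.
> 3. Set $\mathcal B_i=\mathcal B_{i-1}\times_i\Omega_i$ and $F_i=M_iS_i^T(\Omega_iM_iS_i^T)^\dagger$.
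>
> Output is $\hat{\mathcal A}=\mathcal B_d\times_1F_1\cdots\times_dF_d$.

**Claim 3.1** ([7, Thm. 4.1]). *For any integers $1<\ell_i\le\hat r_i-r_i$, the output satisfies*
$$
\mathbb E\|\hat{\mathcal A}-\mathcal A\|_F\le\varepsilon\sum_{j=1}^d\gamma_1\cdots\gamma_j,\qquad
\gamma_i=\sqrt{1+\frac{s_i}{s_i-\hat r_i-1}}\sqrt{1+\frac{\hat r_i}{\hat r_i-\ell_i-1}}. \tag{3.1}
$$

We take the expectation over all sketches. The wording in [7] mentions only the $S_i$. That reading implies ours by averaging over the $\Omega_i$, so the counterexample refutes both.

The argument in [7] estimates the residuals $\mathcal E_j=\mathcal B_{j-1}-\mathcal B_j\times_jF_j$. The error of the output, however, is
$$
\mathcal A-\hat{\mathcal A}=\sum_{j=1}^d\mathcal E_j\times_1F_1\cdots\times_{j-1}F_{j-1}, \tag{3.2}
$$
and the effect of the nonorthonormal matrices $F_1,\dots,F_{j-1}$ is not estimated. We now show that this gap cannot be filled.

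### 3.2. A counterexample

We arrange that steps 1 and 3 are exact and that step 2 loses just one dimension. The residual of step 2 will have a large component in the directions that $F_1$ magnifies most.

Let $m$ be a multiple of $3$, and put $k=m^2$ and $n=m^3+1$. With $\circ$ denoting the outer product, define
$$
\mathcal A=\sum_{j=1}^ke_j\circ e_j\circ e_1+\frac1{\sqrt m}\sum_{j=k+1}^ne_1\circ e_j\circ e_j\ \in\mathbb R^{n\times n\times n}. \tag{3.3}
$$
Then $\|\mathcal A\|_F^2=k+(n-k)/m\le2m^2$. Take $(r_1,r_2,r_3)=\frac23(m^2,m^3,m^3)$, so that the default rule gives $(\hat r_1,\hat r_2,\hat r_3)=(k,n-1,n-1)$.

**Theorem 3.2.** *For all sufficiently large $m$ and any $s_i\ge\hat r_i+2$, Algorithm 3.1 applied to (3.3) satisfies*
$$
\mathbb P\Big(\|\hat{\mathcal A}-\mathcal A\|_F\ge\frac{\sqrt m}{15}\,\|\mathcal A\|_F\Big)\ge\frac25. \tag{3.4}
$$
*If $s_i\ge2\hat r_i+2$, as holds for the default sizes, then for large $m$ the bound (3.1) fails for every admissible choice of the $\ell_i$.*

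*Proof.* **Reduction to the second step.** The mode-1 unfolding of $\mathcal A$ has rank $k=\hat r_1$. Rows $2,\dots,k$ of the mode-3 unfolding vanish, both for $\mathcal A$ and for $\mathcal B_2$, so $\operatorname{rank}M_3\le\hat r_3$. By Section 2.3, $\mathcal E_1=0$ and $\mathcal E_3=0$.

Use the notation of Section 2.3 for step 2, so that $M=M_2$, $\Omega=\Omega_2$ and $S=S_2$. With $K=I\otimes F_1$ we have $A_{(2)}=MK^T$ and $\hat A_{(2)}=\hat MK^T$. Given $\Omega_1,S_1,\Omega_2$, the error is therefore the fixed matrix $(M-M\Pi)K^T$ plus a sign-symmetric one. Since $\max_\pm\|X\pm Z\|_F\ge\|X\|_F$, with conditional probability at least $1/2$ we have
$$
\|\hat{\mathcal A}-\mathcal A\|_F\ge D:=\|(M-M\Pi)K^T\|_F. \tag{3.5}
$$

**A formula for $D$.** Let $G$ be the $k\times k$ Gaussian matrix formed by the first $k$ columns of $\Omega_1$. From (3.3),
$$
A_{(2)}A_{(2)}^T=\begin{bmatrix}I_k&\\&m^{-1}I\end{bmatrix},\qquad
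C:=MM^T=\begin{bmatrix}G^TG&\\&\mu I\end{bmatrix},\qquad \mu=\frac{\|Ge_1\|^2}m .
$$
The kernel of $\Omega$ is a uniformly random line, independent of $G$. We may thus take it to be spanned by a Gaussian vector $g=(x,y)\in\mathbb R^k\times\mathbb R^{n-k}$ independent of $G$.

We have $M\Pi=PM$, where $P=C\Omega^T(\Omega C\Omega^T)^{-1}\Omega$. Moreover,
$$
I-P=\frac{gg^TC^{-1}}{g^TC^{-1}g},
$$
because both sides fix $g$ and annihilate the $(n-1)$-dimensional range of $C\Omega^T$. With $H=(G^TG)^{-1}$ it follows that
$$
D=\|(I-P)A_{(2)}\|_F=\frac{\|g\|\,\|A_{(2)}^TC^{-1}g\|}{g^TC^{-1}g}\ge\frac{\|y\|\,\|Hx\|}{x^THx+\|y\|^2/\mu}.
$$

**The size of $D$.** Choose an orthogonal matrix $O$, depending only on $x$, whose first column is $x/\|x\|$. Then $GO=[h,\ \Gamma']$ is Gaussian. By (2.1),
$$
x^THx=\|x\|^2\xi^{-2},\qquad\|Hx\|\ge\|x\|\,\xi^{-2}\,\|\Gamma'^\dagger h\|,\qquad\xi^2\sim\chi_1^2,
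$$
and therefore
$$
D\ge\frac{\|y\|\,\|x\|\,\|\Gamma'^\dagger h\|}{\|x\|^2+\xi^2\|y\|^2/\mu}. \tag{3.6}
$$

Given $\Gamma'$, the vector $\Gamma'^\dagger h$ is centered normal with covariance $(\Gamma'^T\Gamma')^{-1}$. Its squared norm is thus distributed as $w^T(\Gamma'^T\Gamma')^{-1}w$ for an independent Gaussian $w\in\mathbb R^{k-1}$. By Section 2.2 this is a ratio $\chi^2_{k-1}/\chi_2^2$ of independent variables. Hence, as $m\to\infty$, the event
$$
\xi^2\le4,\qquad\|\Gamma'^\dagger h\|\ge m/2
$$
has probability at least $1-\mathbb P(\chi_1^2>4)-\mathbb P(\chi_2^2>4)-o(1)\ge0.81-o(1)$.

By the law of large numbers, $\|x\|/m$, $\|y\|/m^{3/2}$ and $\mu/m$ tend to $1$ in probability. So for large $m$, with probability at least $4/5$, (3.6) gives
$$
D\ge(1-o(1))\,\frac{m^{3/2}\cdot m\cdot m/2}{m^2+4m^2}=(1-o(1))\frac{m^{3/2}}{10}\ge\frac{\sqrt m}{15}\|\mathcal A\|_F .
$$
Together with (3.5), this proves (3.4).

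**Comparison with the claim.** If $s_i\ge2\hat r_i+2$, $\hat r_i\ge6$ and $\ell_i\le\hat r_i-r_i=\hat r_i/3$, both radicands in $\gamma_i$ are at most $3$. The right side of (3.1) is then at most $(3+9+27)\|\mathcal A\|_F$. By (3.4), the left side is at least $\frac2{75}\sqrt m\,\|\mathcal A\|_F$. $\square$

Thus no constant depending only on $d$ and the oversampling ratios can replace the one in (3.1). Solving the least-squares problems exactly does not help, since the error is then $D$ itself. The example extends to every $d>3$ by appending factors $e_1$ in (3.3), as the additional steps are exact.

The example is very large and has unequal ranks. It does not contradict the numerical results in [7].

## 4. RTSMS with orthonormal factors

In [7], the output is converted to HOSVD form by orthonormalizing the factors after all modes have been processed. We move this standard operation inside the loop.

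> **Algorithm 4.1.** RTSMS with orthonormal factors.
> Run Algorithm 3.1 with one more instruction at the end of each iteration:
>
> 4. Compute a thin QR factorization $F_i=Q_iR_i$. Replace $F_i$ by $Q_i$ and $\mathcal B_i$ by $\mathcal B_i\times_iR_i$.

The new instruction leaves $\mathcal B_i\times_iF_i$ unchanged. Its purpose is to make later steps measure their errors in the norm of the original space. A closely related algorithm is Sketch-STHOSVD [4], in which the smaller sketch is applied to the other side of the unfolding.

### 4.1. Analysis of one step

The usual analysis [6, 11] shows that if $M$ is close to a low-rank matrix $T$, then $\hat M$ is close to $M$. We need that $\hat M$ is close to $T$ as well, without the loss that the triangle inequality would cause at every step. Both facts follow from one identity for an auxiliary oblique projector, a device also used in [9].

**Proposition 4.1.** *Let $M$ and $T$ be fixed matrices with $\operatorname{rank}T\le r\le\hat r-2$, and let $\hat M$ be given by (2.2). Put*
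$$
\alpha=\max\Big\{1,\frac r{\hat r-r-1}\Big\},\qquad c^2=\Big(1+\frac{\hat r}{s-\hat r-1}\Big)(1+\alpha). \tag{4.1}
$$
*Then $\mathbb E\|\hat M-X\|_F^2\le c^2\|M-T\|_F^2$ for both $X=M$ and $X=T$.*

*Proof.* Put $E=M-T$. By (2.3), it suffices to show that $\mathbb E\|M\Pi-X\|_F^2\le(1+\alpha)\|E\|_F^2$ for both choices of $X$.

Let $U$ be an orthonormal basis for the range of $T$, and let $W=U(\Omega U)^\dagger\Omega$. Since $WT=T$ and $WM(I-\Pi)=0$, we have $T(I-\Pi)=-WE(I-\Pi)$. Hence
$$
M-M\Pi=(E-WE)(I-\Pi),\qquad M\Pi-T=E\Pi+WE(I-\Pi).
$$
As $\Pi$ is an orthogonal projector, the squared norms of these matrices are at most $\|E-WE\|_F^2$ and $\|E\|_F^2+\|WE\|_F^2$, respectively. With $E_1=UU^TE$ and $E_2=E-E_1$, Lemma 2.1 gives
$$
\mathbb E\|E-WE\|_F^2\le(1+\alpha)\|E_2\|_F^2,\qquad
\mathbb E\|WE\|_F^2\le\|E_1\|_F^2+\alpha\|E_2\|_F^2\le\alpha\|E\|_F^2 .\qquad\square
$$

### 4.2. Analysis of the algorithm

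Let $c_i$ denote the constant (4.1) for the sizes $r_i,\hat r_i,s_i$.

**Theorem 4.2.** *The output of Algorithm 4.1 satisfies*
$$
\big(\mathbb E\|\hat{\mathcal A}-\mathcal A\|_F^2\big)^{1/2}\le(1+c_1c_2\cdots c_d)\,\varepsilon. \tag{4.2}
$$

*Proof.* Let $\mathcal A_i=\mathcal B_i\times_1Q_1\cdots\times_iQ_i$, so that $\mathcal A_0=\mathcal A$ and $\mathcal A_d=\hat{\mathcal A}$. Condition on the first $i-1$ steps. The mode-$i$ unfoldings of $\mathcal A_{i-1}$ and $\mathcal A_i$ are $M_iK^T$ and $\hat M_iK^T$. Here $K$ is a Kronecker product of $Q_1,\dots,Q_{i-1}$ and identity matrices, so it has orthonormal columns.

Let $T$ be the mode-$i$ unfolding of $\mathcal A_{\rm opt}$. For every $Y$,
$$
\|YK^T-T\|_F^2=\|Y-TK\|_F^2+\|T(I-KK^T)\|_F^2 .
$$
Use this for $Y=\hat M_i$ and $Y=M_i$, and apply Proposition 4.1 with the matrix $TK$, whose rank is at most $r_i$. Since $c_i\ge1$, we obtain
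$$
\mathbb E\|\mathcal A_i-\mathcal A_{\rm opt}\|_F^2\le c_i^2\,\mathbb E\|\mathcal A_{i-1}-\mathcal A_{\rm opt}\|_F^2 .
$$
Thus $\mathbb E\|\hat{\mathcal A}-\mathcal A_{\rm opt}\|_F^2\le(c_1\cdots c_d)^2\varepsilon^2$, and the triangle inequality in $L^2$ gives (4.2). $\square$

To recover the inequality of [7], it remains only to compare constants.

**Corollary 4.3.** *The output of Algorithm 4.1 satisfies (3.1) in each of the following cases.*

*(a) $\hat r_i=\lceil1.5r_i\rceil$ and $s_i\ge2\hat r_i+5$, with any $1<\ell_i\le\hat r_i-r_i$. This covers the default sizes and the full range of $\ell_i$ in Claim 3.1.*

*(b) The sizes $\hat r_i\ge r_i+2$ and $s_i\ge\hat r_i+2$ are arbitrary, and $r_i\le\ell_i\le\hat r_i-2$.*

*Proof.* It suffices to show that $c_i\le\gamma_i$, since $1+c_1\cdots c_d$ is then at most the sum of the terms $j=1$ and $j=d$ in (3.1). We drop the index $i$.

In case (b), each factor of $c^2$ is at most the corresponding radicand in $\gamma$.

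In case (a), $\hat r-r\ge2$ forces $\hat r\ge5$. From $r\le2\hat r/3$ and $\ell\ge2$ we get
$$
c^2\le\frac{3(s-1)(\hat r-1)}{(s-\hat r-1)(\hat r-3)},\qquad
\gamma^2\ge\frac{(2s-\hat r-1)(2\hat r-3)}{(s-\hat r-1)(\hat r-3)} .
$$
The second numerator exceeds the first by $(s-2\hat r-2)(\hat r-3)-6\ge0$. $\square$

In these cases (4.2) is stronger than (3.1): it controls the second moment, and it has one product in place of a sum of $d$ products. The factors are also smaller. One always has $\gamma_i>2$, whereas $c_i\approx1.81$ for large $r_i$ when $\hat r_i=\lceil1.5r_i\rceil$ and $s_i=12\hat r_i$.

### 4.3. Computational complexity

Instruction 4 costs $O(\hat r_i^2(n_i+z_i))$ operations, compared with $O(\hat r_in_iz_i)$ for forming $\Omega_iM_i$. It acts only on $F_i$ and the compressed tensor. It therefore needs no new sketch and no further access to $\mathcal A$.

## 5. A bound for the original algorithm

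Without orthonormalization we must control the factors in (3.2). Their norms have heavy tails, but the tails can be bounded independently of the tensor.

**Lemma 5.1.** *Let $Y$ be a fixed matrix with $n\ge\hat r$ rows, let $\Omega$ be $\hat r\times n$ Gaussian, and put $F=Y(\Omega Y)^\dagger$. Then $\mathbb P(\|F\|_2>t)\le3\sqrt{\hat r}/t$ for all $t>0$.*

*Proof.* If $\operatorname{rank}Y<\hat r$, then $F=U(\Omega U)^\dagger$ for an orthonormal basis $U$ of the range of $Y$. Enlarging $U$ to $\hat r$ orthonormal columns can only increase the norm of this matrix. We may therefore assume $\operatorname{rank}Y\ge\hat r$, so that $\Omega Y$ has full row rank.

Let $\omega^T$ be the first row of $\Omega$. Let $P$ project orthogonally onto the complement of the span of rows $2,\dots,\hat r$ of $\Omega Y$, and put $J=YP$. This matrix is independent of $\omega$, and $(\Omega Y)^\dagger e_1=J^T\omega/\|J^T\omega\|^2$. If $u$ is a leading left singular vector of $J$, then
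$$
\|Fe_1\|=\frac{\|JJ^T\omega\|}{\|J^T\omega\|^2}\le\frac{\|J\|_2}{\|J^T\omega\|}\le\frac1{|u^T\omega|}.
$$
Since $u^T\omega$ is standard normal, $\mathbb P(\|Fe_1\|>t)\le0.8/t$.

By rotation invariance, the same holds with any unit vector in place of $e_1$. For an independent Gaussian $h\in\mathbb R^{\hat r}$ this gives $\mathbb P(\|Fh\|>t)\le0.8\sqrt{\hat r}/t$. On the other hand, $\|Fh\|\ge\|F\|_2\,|v^Th|$ for a leading right singular vector $v$ of $F$, and $\mathbb P(|v^Th|\ge1\mid F)>0.3$. Hence $0.3\,\mathbb P(\|F\|_2>t)\le0.8\sqrt{\hat r}/t$. $\square$

We now estimate (3.2) term by term, in the manner of [1, 2].

**Theorem 5.2.** *For $0<\delta<1$, with probability at least $1-\delta$ the output of Algorithm 3.1 satisfies*
$$
\|\hat{\mathcal A}-\mathcal A\|_F\le\varepsilon\sum_{j=1}^d\Big(\frac{6d}\delta\Big)^jc_j\,\hat r_1\cdots\hat r_{j-1}.
$$

*Proof.* The tensor $\mathcal A_{\rm opt}\times_1\Omega_1\cdots\times_{j-1}\Omega_{j-1}$ has mode-$j$ rank at most $r_j$. Its mean squared distance from $\mathcal B_{j-1}$ is $\hat r_1\cdots\hat r_{j-1}\varepsilon^2$, because $\mathbb E\,\Omega_i^T\Omega_i=\hat r_iI$. Proposition 4.1, applied conditionally on the earlier steps, gives
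$$
\mathbb E\|\mathcal E_j\|_F\le c_j(\hat r_1\cdots\hat r_{j-1})^{1/2}\varepsilon .
$$
By Markov's inequality, and by Lemma 5.1 applied conditionally on $Y=M_jS_j^T$, each of the $2d$ inequalities
$$
\|\mathcal E_j\|_F\le\frac{2d}\delta\,c_j(\hat r_1\cdots\hat r_{j-1})^{1/2}\varepsilon,\qquad\|F_j\|_2\le\frac{6d}\delta\sqrt{\hat r_j}
$$
fails with probability at most $\delta/(2d)$. When they all hold, (3.2) gives the result. $\square$

This bound does not involve the dimensions $n_i$. Some dependence on the ranks is necessary, since the error in Theorem 3.2 is at least a constant times $\hat r_1^{1/4}\varepsilon$ with probability at least $2/5$. We have not determined the sharp dependence, nor whether (3.1) holds for Algorithm 3.1 with the default sizes when $d=2$ or when all ranks are equal.
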